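# Symbolic Recovery of Dispersive Equations: Identifiability Beyond the Jacobian Criterion

Claude

*Autonomous unpublished manuscript*

**Abstract.** A differential equation can be learned from one solution only if no other candidate equation has that solution. Scholl, Bacho, Boche and Kutyniok showed that a Jacobian of full rank guarantees this among analytic equations. Their condition is not necessary, and it cannot hold when the equation has more arguments than the solution has variables. We prove two criteria without this restriction. The first extends the Jacobian criterion to functions of exponentials, and it is necessary and sufficient for rational ones. The second shows that dispersive radiation with a nonlinear phase shift determines its equation among all analytic equations of any order. Together they settle the uniqueness problem for every Schwartz solution of the Korteweg–de Vries equation. A solution that is not a multi-soliton identifies the equation at every order. A multi-soliton with parameters $\kappa_j$ does so at order $r\ge3$ exactly when the vectors $(\kappa_j,\kappa_j^3)$ span a space of dimension greater than $r$ over $\mathbb Q$.

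## 1 Introduction

Symbolic recovery starts from a function $u(t,x)$ and searches a class of functions for an $F$ with

$$u_t=F(g^r[u]),\qquad g^r[u]:=(u,u_x,\dots,\partial_x^ru).\tag{1}$$

The outcome is meaningful only if the class contains a single such $F$. Scholl, Bacho, Boche and Kutyniok [24] studied this question for $u$ defined on an open subset of $\mathbb R^{m+1}$ and a general list $g$ of $k$ arguments. They proved that an analytic $F$ is unique if the Jacobian of $g$ has rank $k$ somewhere [24, Theorem 3]. They obtained a converse for polynomial $F$ and algebraic $u$ [24, Theorem 2].

Full rank requires $k\le m+1$. In (1) this means $r\le1$, which excludes the example that motivates [24].

**Example 1.** The Korteweg–de Vries (KdV) equation

$$u_t=6uu_x-u_{xxx}\tag{2}$$

is not identified by a single soliton, which also solves a transport equation [23]. For $g=g^3[u]$ we have $k=4$ and $m+1=2$. Hence the Jacobian criterion certifies no solution of (2) at all.

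We determine exactly which Schwartz solutions identify (2), for every order $r$.

### 1.1 Related Work

**Identifiability in symbolic recovery.** The closest work is [24]. For analytic ODEs, Shumaylov et al. [25] obtain uniqueness from chaotic attractors of large dimension and describe non-uniqueness by semi-invariants. Boullé et al. [3] prove a zero-one law for recovery from one random input when the dictionary of terms is finite. For certain forced equations they also give explicit inputs that guarantee recovery. He, Zhao and Zhong [11] treat linear evolution equations. Our results concern unforced nonlinear PDEs, the whole analytic class, and every solution in the given family rather than a generic one.

**Differential constraints for KdV.** Multi-solitons satisfy autonomous polynomial ODEs in $x$, the stationary equations of the KdV hierarchy [15, 19]. Some non-decaying solutions satisfy ODEs as well, see [5]. Theorem 1 contains a converse for Schwartz solutions that makes no assumption on the form of the ODE. We know of no earlier result of this kind.

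**Tools.** We use the long-time expansion of Deift and Zhou [7, 8], the Miura map [18] and classical scattering theory. The recursion in Lemma 2 is of the kind found in [26, 8]. The quotient construction in Proposition 2 is a variant of Robinson's asymptotic numbers [16]. Appendix A uses the algebraic form of stationary phase [21] and the Airy limit of two coalescing saddle points [4]. Rationally independent exponentials already appear as a source of analytic independence in [24, Appendix B].

### 1.2 Our Contributions

We use the notion of uniqueness from [24].

**Definition 1 (Uniqueness).** Let $u$ be smooth on an open set $U\subset\mathbb R^{m+1}$. Let each component of $g:U\to\mathbb R^k$ be a coordinate, $u$, or a derivative of $u$. Given a class $V$ of functions $\mathbb R^k\to\mathbb R$, we say that $u$ *solves a unique PDE in $V$ for $g$* if exactly one $F\in V$ satisfies $u_t=F(g)$ on $U$.

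A *Schwartz solution* is a real solution that is smooth in $t$ with values in the Schwartz space. For such a solution of (2), let $R$ be the left reflection coefficient of $-\partial_x^2+u(0,\cdot)$. Let $-\kappa_1^2,\dots,-\kappa_N^2$ be its eigenvalues, with $\kappa_j>0$. The solutions with $R\equiv0$ are the *multi-solitons*, among which we count $u=0$. Put

$$\rho(u)=\begin{cases}\dim_{\mathbb Q}\operatorname{span}_{\mathbb Q}\{(\kappa_j,\kappa_j^3):1\le j\le N\},&R\equiv0,\\ \infty,&R\not\equiv0.\end{cases}$$

**Theorem 1 (Uniqueness for KdV).** *Let $u$ be a Schwartz solution of (2), observed on $U=(T,\infty)\times\mathbb R$, and let $r\ge3$. The following are equivalent:*

1. *$u$ solves a unique analytic PDE for $g^r[u]$;*
2. *$u$ solves a unique polynomial PDE for $g^r[u]$;*
3. *$r+1\le\rho(u)$.*

*If $u$ is not a multi-soliton, it also solves a unique polynomial PDE for $(t,x,g^r[u])$. In that case all smooth $F$ satisfying (1) have the same Taylor series at $0$.*

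Theorem 1 follows from two general criteria, Theorems 2 and 3, neither of which uses integrability. Table 1 lists the results.

*Table 1: Conditions that are equivalent (E) to, or sufficient (S) for, uniqueness among analytic PDEs. None requires $k\le m+1$.*

| Solutions | Condition |
|---|---|
| Analytic functions of exponentials, any $m$ | (S) The extended Jacobian has rank $k$ |
| Rational functions of exponentials, any $m$ | (E) The extended Jacobian has rank $k$ |
| Radiating solutions of odd dispersive PDEs, any $r$ | (S) The resonant cubic coefficient is not identically zero |
| Schwartz solutions of defocusing modified KdV, any $r\ge3$ | (E) $u\ne0$ |
| Schwartz solutions of KdV, any $r\ge3$ | (E) $r+1\le\rho(u)$ |

### 1.3 Outline

Section 2 proves the two criteria. Section 3 applies them to equations of KdV type and proves Theorem 1. Appendix A contains the independence statement behind the second criterion.

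## 2 Uniqueness of PDEs

Following [24], we call $g$ *only trivially annihilated in $V$* if $H\in V$ and $H(g)=0$ imply $H=0$. We write $C^\omega$ for the real analytic functions on $\mathbb R^k$. Subtracting two candidate equations gives the following fact.

**Proposition 1** ([24, Proposition 1]). *Let $V$ be a vector space containing some $F$ with $u_t=F(g)$. Then $F$ is unique if and only if $g$ is only trivially annihilated in $V$.*

### 2.1 Exponential Solutions

Let $\ell:\mathbb R^{m+1}\to\mathbb R^N$ be linear, and assume that all entries of $\ell(y_*)$ are negative for some $y_*$. Write $e^\eta=(e^{\eta_1},\dots,e^{\eta_N})$. We consider

$$u(y)=\Psi(e^{\ell(y)}),\qquad y=(t,x),$$

with $\Psi$ analytic near $[0,\infty)^N$. Let each of the $k$ components of $g$ be $u$ or a derivative of $u$. The chain rule gives $g=G\circ\ell$, where $G(\eta)$ consists of the corresponding directional derivatives of $\Psi(e^\eta)$.

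Let $L\subset\mathbb R^N$ be the smallest subspace that contains the image of $\ell$ and is defined by rational equations. Its dimension is the rank of the forms $\ell_1,\dots,\ell_N$ over $\mathbb Q$, which can exceed $m+1$. We call the Jacobian of $G|_L$ the *extended Jacobian*. Its maximal rank is at least that of the Jacobian of $g$.

**Theorem 2 (Extended Jacobian criterion).** *Let $U$ be any non-empty open set. If $G|_L$ has rank $k$ at some point, then $g$ is only trivially annihilated in $C^\omega$. If $\Psi$ is rational and there is no such point, then a non-zero polynomial annihilates $g$.*

*Proof.* Let $H\in C^\omega$ satisfy $H(g)=0$ on $U$, and hence on $\mathbb R^{m+1}$. When all $\eta_j$ are sufficiently negative, there is an absolutely convergent expansion

$$H(G(\eta))=\sum_{n\in\mathbb N^N}b_ne^{n\cdot\eta}.$$

Call $n$ and $n'$ equivalent if $n\cdot\ell=n'\cdot\ell$. Since $n-n'$ is rational, this holds exactly when $n\cdot\eta=n'\cdot\eta$ on $L$.

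Choose $y$ near $y_*$, outside countably many hyperplanes, so that inequivalent indices give different numbers $n\cdot\ell(y)$. These numbers tend to $-\infty$ as $|n|\to\infty$. Set $\eta=c\,\ell(y)$ and let $c\to\infty$. We find successively that the $b_n$ sum to zero over each class. Thus $H\circ G$ vanishes on a non-empty open subset of $L$, and so on $L$. If $G|_L$ has rank $k$ somewhere, then $G(L)$ has interior points and $H=0$.

For the converse, take linear coordinates on $L$ with respect to a basis of integer vectors. Then $G|_L$ is rational in the exponentials of these coordinates. The maximal rank of a rational map equals the transcendence degree of its components [9]. If the rank is below $k$, the components are therefore algebraically dependent. ∎

### 2.2 Radiating Solutions

From now on $m=1$. We consider

$$u_t=F(g^p[u]),\qquad F\text{ smooth and odd},\tag{3}$$

with linear part $i\omega(-i\partial_x)u$, where $\omega$ is a real odd polynomial of degree at least three. Let $F_3$ be the cubic part of the Taylor series of $F$ at $0$. The *resonant cubic coefficient* is the polynomial $\gamma(\xi)$ such that $i\gamma(\xi)$ is the coefficient of $e^{i\xi x}$ in $F_3(g^p[e^{i\xi x}+e^{-i\xi x}])$.

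Fix $I=(\xi_*,\infty)$ with $\xi_*\ge0$ and $\omega''\neq0$ on $I$. We use $(t,\xi)$ as coordinates on the union of the rays $x=-t\omega'(\xi)$, $\xi\in I$. The symbol $O(t^{-\infty})$ means $O(t^{-n})$ for every $n$.

**Definition 2 (Radiating solution).** A smooth real solution of (3), defined on these rays for $t>T$, is *radiating* if

$$u\sim\sum_{n\ge1}t^{-n/2}\sum_{j\text{ odd}}c_{nj}(\xi,\log t)\,e^{ij\theta},\qquad\theta=\xi x+\omega(\xi)t+\nu(\xi)\log t,\tag{4}$$

as $t\to\infty$, and the following hold.

- (a) The function $\nu$ is real and smooth. The inner sums are finite, and each $c_{nj}(\xi,s)$ is a polynomial in $s$ with smooth coefficients. The expansion is locally uniform in $\xi\in I$ and may be differentiated term by term in $t$ and $x$.
- (b) The term $n=1$ is $t^{-1/2}(A(\xi)e^{i\theta}+\bar A(\xi)e^{-i\theta})$ with $A\not\equiv0$. The *amplitude* $A$ and all its derivatives decay faster than any power as $\xi\to\infty$.

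We will show that such a solution satisfies no analytic relation if $\gamma\not\equiv0$. Where $A$ is small, a relation for $u$ yields one for a linear wave that retains the phase $\nu$. A relation for that wave forces $\nu'$ to be algebraic, which is incompatible with rapid decay.

#### 2.2.1 Structure of the Expansion

Put $h=1/t$, treat $s=\log t$ as an independent variable, and let $\delta_j=\partial_\xi+ijs\nu'$. On the coefficient of $e^{ij\theta}$, the derivatives in $x$ and $t$ act as

$$D_x=ij\xi-\frac h{\omega''}\delta_j,\qquad D_t=D_t^0+h(\partial_s+ij\nu),\qquad D_t^0=ij\omega+\partial_t-\frac{h\omega'}{\omega''}\delta_j.$$

Here $\partial_t$ is taken at fixed $\xi$ and $s$. The operator $D^0_t$ is the time derivative with $s$ frozen, and it commutes with $D_x$. These formulas make sense over any differential $\mathbb C(\xi)$-algebra $K$ with $\xi'=1$ and $\nu\in K$. We write $\Xi=-iD_x$.

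**Lemma 1.** *For $f\in K[s]$ there is a unique $W[f]\in K[s][[h]]$ with constant term $f$ such that $w[f]=t^{-1/2}W[f]e^{i\theta}$ solves*

$$D_t^0w=i\omega(\Xi)w.\tag{5}$$

*Each coefficient of $W[f]$ is obtained from $f$ by a linear differential operator in $\xi$ over $K[s]$. Moreover,*

$$\Xi w[f]=w[\xi f],\qquad W[\omega'f]-\omega'W[f]=ih\,W\Big[\Big(\delta_1+\frac{\omega'''}{2\omega''}\Big)f\Big].\tag{6}$$

*Proof.* On the first harmonic, $\Xi=\xi+(ih/\omega'')\delta_1$. Hence every polynomial $q$ satisfies

$$q(\Xi)=q(\xi)+\frac{ih}{\omega''}\Big(q'\delta_1+\frac{q''}2\Big)+O(h^2).\tag{7}$$

Taking $q=\omega$ gives

$$D_t^0-i\omega(\Xi)=\partial_t+\frac h2+O(h^2).\tag{8}$$

So (5) expresses $n$ times the coefficient of $h^n$ in $W$ through the earlier coefficients. This proves the first two assertions.

The operators $\Xi$ and $x+t\omega'(\Xi)=t(\omega'(\Xi)-\omega'(\xi))$ commute with $D^0_t-i\omega(\Xi)$, so they map solutions to solutions. Their effect on the leading coefficient is given by (7), and uniqueness yields (6). ∎

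Let $\mathcal P$ be the ring of differential polynomials over $\mathbb C(\xi)$ in two indeterminates $\alpha,\bar\alpha$. On $\mathcal P[s]$ we give *weight* $1$ to $\alpha,\bar\alpha$ and their derivatives, weight $-2$ to $s$, and weight $0$ to $\mathbb C(\xi)$.

**Lemma 2.** *Let $u$ be radiating. Then $\gamma$ is real, and $\nu=\gamma|A|^2$ on $\{A\ne0\}$. There are $C_{nj}\in\mathcal P[s]$, all of whose terms have weight at least $1$, such that each identity $c_{nj}=C_{nj}(A,\bar A)$ holds on $\{A\ne0\}$ outside a finite set.*

*The part of weight $1$ of $\sum t^{-n/2}C_{nj}e^{ij\theta}$ contains only the harmonics $\pm1$. Its first harmonic is $w[\alpha]$, formed with $\nu=\gamma\alpha\bar\alpha$.*

*Proof.* Along a ray, $\theta=(\omega-\xi\omega')t+\nu\log t$. For all but finitely many $\xi$, this takes every value modulo $2\pi$ at arbitrarily large times. Hence the coefficients of an expansion in the functions $t^{-n/2}(\log t)^le^{ij\theta}$ are unique. We may therefore insert (4) into (3) and compare coefficients.

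By (8), the first harmonic at order $t^{-3/2}$ gives $i\nu A=i\gamma|A|^2A$. This proves the claims about $\gamma$ and $\nu$.

Let $n\ge2$. For $|j|\ge3$, the order $t^{-n/2}$ gives

$$i\big(j\omega(\xi)-\omega(j\xi)\big)c_{nj}=\text{terms involving only }c_{n'j'}\text{ with }n'<n.$$

The factor on the left is a non-zero polynomial. For $j=\pm1$, the order $t^{-(n+2)/2}$ gives

$$\Big(\partial_s-\frac{n-1}2-\mathcal N\Big)\begin{pmatrix}c_{n,1}\\c_{n,-1}\end{pmatrix}=\text{terms involving only }c_{n,\pm3}\text{ and }c_{n'j'}\text{ with }n'<n,$$

where

$$\mathcal N=i\gamma\begin{pmatrix}A\bar A&A^2\\-\bar A^2&-A\bar A\end{pmatrix},\qquad\mathcal N^2=0.$$

The operator $\partial_s-\mathcal N$ is nilpotent on polynomials in $s$ of bounded degree. The system is therefore solved by a finite Neumann series. We define the $C_{nj}$ by these recursions, with $\alpha,\bar\alpha$ in place of $A,\bar A$.

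The operators $\delta_j$ preserve weight, because $s\nu'$ has weight $0$. The operators $\partial_s$, $\nu$ and $\mathcal N$ raise it by $2$, and nonlinear terms have weight at least $3$. By induction all weights are at least $1$, and the part of weight $1$ obeys the recursion for (5). That recursion gives zero for $|j|\ge3$ and for even $n$, and it gives $w[\alpha]$ for $j=1$. ∎

#### 2.2.2 The Limit of Small Amplitude

For an element $f$ of a differential field $K$, write $\tau f=\sum_nf^{(n)}z^n/n!\in K[[z]]$.

**Proposition 2.** *Let $A$ be as in Definition 2(b), and let $\gamma\neq0$ be a real polynomial. There are a differential field $K\supset\mathbb C(\xi)$ and elements $a,\bar a\in K$ with the following properties.*

1. *Suppose that all terms of $E\in\mathcal P$ have degree at least $n\ge1$, and that $E(A,\bar A)=0$ on $\{A\ne0\}$ outside a finite set. Then the part of $E$ of degree $n$ vanishes at $(a,\bar a)$.*
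2. *The series $\tau\big((\gamma a\bar a)'\big)$ is transcendental over $K(z)$.*

*Proof.* **Step 1: rescaling.** Let $\lambda$ run through a sequence of small positive numbers tending to $0$, and fix a non-principal ultrafilter on it. Inequalities between families indexed by $\lambda$ are required only on a set of the ultrafilter.

Call a family of numbers *moderate* if it is bounded by $\lambda^{-\varepsilon}$ for every $\varepsilon>0$. Call it *negligible* if it is bounded by $\lambda^\varepsilon$ for some $\varepsilon>0$. The notation $\lambda^{c-o(1)}$ stands for $\lambda^c$ times a moderate family. The inverse of a non-negligible family is moderate. Hence the real moderate families modulo the negligible ones form a field $\mathbb F$, and the complex ones form the field $\mathbb F[i]$.

Put

$$\xi_\lambda=\max\{\xi:|A(\xi)|\ge\lambda\},\qquad J_\lambda=[\xi_\lambda,\xi_{\lambda^2}].$$

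Both endpoints are moderate, by rapid decay. On $[\xi_\lambda,\infty)$ we have $|A|\le\lambda$, and each derivative of $A$ is bounded independently of $\lambda$. The Landau–Kolmogorov inequality on a half-line gives $|A^{(n)}|\le C_{n,l}\lambda^{1-n/l}$ there, for all $l>n$. Therefore

$$|A^{(n)}|\le\lambda^{1-o(1)}\text{ on }J_\lambda,\qquad|A^{(n)}(\xi_{\lambda^2})|\le\lambda^{2-o(1)}.\tag{9}$$

Call a family of smooth functions on $J_\lambda$ moderate, or negligible, if the supremum of each derivative of order $n\ge0$ is. Let $\mathcal G$ be the quotient differential ring. A *point* is a family $y_\lambda\in J_\lambda$. Taking Taylor series at a point defines a differential homomorphism $\tau_y:\mathcal G\to\mathbb F[i][[z]]$. An element killed by all $\tau_y$ is zero, as one sees by choosing $y$ to maximize a given derivative.

By (9), $a=A/\lambda$ and $\bar a=\bar A/\lambda$ belong to $\mathcal G$. Their Taylor series are units at the left endpoint and vanish at the right endpoint. Put $f=(\gamma a\bar a)'$, which is real. Then $f\ne0$. Otherwise integration from the right endpoint would give $\gamma a\bar a=0$, although this element has a non-zero Taylor series at the left endpoint.

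**Step 2: for every $D$ there is a point $y$ at which $\tau_y\xi$ and $\tau_yf$ satisfy no polynomial relation over $\mathbb F$ of degree at most $D$.**

Suppose not. Then the relations at each point $y$ are the multiples of an irreducible polynomial $P_y$ of degree at most $D$. Choose $y_0$ such that $P=P_{y_0}$ has maximal degree $e$. For every polynomial $\Pi$ of degree at most $e$,

$$\Pi(\tau_y\xi,\tau_yf)=O(z^{e^2+1})\quad\Longrightarrow\quad P_y\mid\Pi.\tag{10}$$

Indeed, $\mathbb F[X_1,X_2]/(P_y,\Pi)$ then maps onto $\mathbb F[z]/(z^{e^2+1})$. If the two polynomials were coprime, its dimension would be at most $e^2$ by Bézout's theorem.

Let $\Phi$ be the row vector of monomials in $\xi$ and $f$ of degree at most $e$, viewed as a family of functions. Let $M$ be the matrix with rows $\Phi,\Phi',\dots,\Phi^{(e^2)}$. Let $M^+$ have the additional row $\Phi^{(e^2+1)}$.

At every point, $M^+$ has a non-trivial kernel over $\mathbb F$. Apply this at a point maximizing $\min_{|w|=1}|M^+w|$. We obtain $\varepsilon>0$ with

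$$\min_{|w|=1}|M^+w|\le\lambda^\varepsilon\quad\text{throughout }J_\lambda.\tag{11}$$

Represent $P$, up to a scalar, by unit coefficient vectors $\mathbf p$. After decreasing $\varepsilon$ we have $|M(y_0)\mathbf p|\le\lambda^\varepsilon$. Let $J'_\lambda$ be the connected component of $y_0$ in the closed set $\{|M\mathbf p|\le\lambda^{\varepsilon/2}\}$.

At any point $y$ of $J'_\lambda$, (10) shows that $P_y$ is a scalar multiple of $P$. It then also shows that the kernel of $M(y)$ over $\mathbb F$ is one-dimensional. Let $\mu_1\le\mu_2$ be the two smallest eigenvalues of $M^{\mathsf T}M$. It follows that $\mu_2(y)$ is not negligible. Taking $y$ to minimize $\mu_2$, we see that $1/\mu_2$ is uniformly moderate on $J'_\lambda$. Since $\mu_1\le\lambda^{2\varepsilon}$, the eigenvalue $\mu_1$ is simple there and has a smooth unit eigenvector $v$.

On $J'_\lambda$, every unit vector $w$ with $|Mw|\le\lambda^\varepsilon$ lies within $\lambda^{\varepsilon-o(1)}$ of $\pm v$. By (11), $|M^+v|\le\lambda^{\varepsilon-o(1)}$. The rows of $M$ and $M'$ are rows of $M^+$, so differentiating the eigenvalue equation gives

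$$|v'|\le\frac{|(M')^{\mathsf T}Mv+M^{\mathsf T}M'v|}{\mu_2-\mu_1}\le\lambda^{\varepsilon-o(1)}.$$

The length of $J_\lambda$ is moderate, and $v(y_0)$ is within $\lambda^{\varepsilon-o(1)}$ of $\pm\mathbf p$. The same therefore holds for $v$ on all of $J'_\lambda$. Hence

$$|M\mathbf p|\le\lambda^{\varepsilon-o(1)}<\lambda^{\varepsilon/2}\quad\text{on }J'_\lambda.$$

Thus $J'_\lambda$ is relatively open and equals $J_\lambda$. So $P_y$ is a scalar multiple of $P$ at every point. At the right endpoint $\tau_yf=0$, that is, $P_y=X_2$. Consequently $\tau_yf=0$ at every point, which contradicts $f\ne0$.

**Step 3: passage to a field.** Let $\mathcal W_D\in\mathcal G$ be the Wronskian of the monomials in $\xi,f$ of degree at most $D$. Let $S$ be the multiplicative set generated by all $\mathcal W_D$ and by $\mathbb C[\xi]\setminus\{0\}$. Linearly independent power series in characteristic zero have non-zero Wronskian. By Step 2, each element of $S$ thus has a non-zero image under some $\tau_y$. Hence $S^{-1}\mathcal G\ne0$.

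Choose a maximal proper differential ideal of $S^{-1}\mathcal G$. In a differential ring containing $\mathbb Q$, such an ideal is prime [13]. Let $K$ be the fraction field of the quotient. The Wronskian of the monomials in $\xi+z$ and $\tau f$ of degree at most $D$ has constant term $\mathcal W_D\ne0$. This proves property 2.

For property 1, clear denominators in $E$. Then $E(A,\bar A)$ vanishes on the support of $A$ by continuity. It vanishes off the support because $E$ has no constant term. After division by $\lambda^n$, the terms of degree above $n$ are negligible by (9). ∎

#### 2.2.3 The Criterion

**Proposition 3.** *Let $K\supset\mathbb C(\xi)$ be a differential field and $a,\nu\in K$. Assume that $a\ne0$ and that $\tau\nu'$ is transcendental over $K(z)$. Then, for $w=w[a]$, no non-zero homogeneous complex polynomial vanishes at $(w,D_xw,\dots,D_x^rw)$.*

*Proof.* We identify the ratios $\Xi^jw/w$ with the formal moments of Appendix A. Put

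$$P=i(\tau\omega'-\omega'),\qquad Q=i(\tau\nu'-\nu'),\qquad\beta=\tau\Big(\frac{\omega'''}{2\omega''}+\frac{a'}a\Big).$$

Then $P'(0)=i\omega''$, $Q'(0)=i\nu''$ and $(P/Q)'(0)=\frac12(\omega''/\nu'')'$. All three are non-zero, since the vanishing of either of the last two would make $\tau\nu'$ a polynomial.

By Lemma 1, $W[f]=\sum_nh^n\sum_le_{nl}f^{(l)}$ with $e_{nl}\in K[s]$ and finite inner sums. Define a $K[s][[h]]$-linear functional on $K[s][[z,h]]$ by

$$\Lambda(\varphi)=\sum_{n,l}h^ne_{nl}\,\partial_z^l\varphi|_{z=0}.$$

Then $\Lambda(\tau f)=W[f]$. The second identity in (6) says that $\Lambda$ annihilates

$$\Big(P+ihs\,\tau\nu'+h\partial_z+h\,\tau\frac{\omega'''}{2\omega''}\Big)\varphi$$

for $\varphi=(\xi+z)^n$. By linearity this holds for all polynomials $\varphi$. It then holds for all series, since each coefficient in $h$ involves only finitely many Taylor coefficients.

Replace $\varphi$ by $(\tau a)\varphi$. We see that $\varphi\mapsto\Lambda((\tau a)\varphi)/W[a]$ is the moment functional $\langle\cdot\rangle_1$ of

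$$\nabla_1=P+h(\partial_z+\beta+is\,\tau\nu').$$

The first identity in (6) now gives $\Xi^jw/w=\langle(\xi+z)^j\rangle_1$.

Next we remove the constant term of $\tau\nu'$. Let $y\in hsK[[hs]]$ solve $(\tau\omega')(y)=\omega'+hs\nu'$. Let $\iota$ be the continuous endomorphism of $K[s][[z,h]]$ that fixes $s$ and $h$, sends $f\in K$ to $(\tau f)(y)$, and sends $z$ to $z-y$. It commutes with $\partial_z$ and fixes every series $\tau f$. Hence $\iota\nabla_1=\nabla_2\iota$, where

$$\nabla_2=P+hsQ+h(\partial_z+\beta).$$

Applying $\iota$ to the decomposition (15) gives $\iota\langle(\xi+z)^j\rangle_1=\langle(\xi+z)^j\rangle_2$.

A non-trivial homogeneous relation among the $D_x^jw$ would thus give a non-trivial polynomial relation over $K$ among $\langle z\rangle_2,\dots,\langle z^r\rangle_2$. These series arise from the moments of $P+\sigma Q+h(\partial_z+\beta)$ by the substitution $\sigma=hs$, which is injective on $K[[\sigma,h]]$. By Proposition 5, there is no such relation. ∎

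**Theorem 3 (Radiation criterion).** *Let $u$ be a radiating solution of (3), and assume $\gamma\not\equiv0$. Let $r\ge0$, and let $H$ be smooth near $0\in\mathbb R^{r+1}$. If $H(g^r[u])=O(t^{-\infty})$ along every ray with $\xi\in I$, then the Taylor series of $H$ at $0$ vanishes. In particular, $g^r[u]$ is only trivially annihilated in $C^\omega$ for every $r$.*

*Proof.* Suppose that the Taylor series has a lowest non-zero homogeneous part $H_d$. Since $g^r[u]\to0$ along the rays, $d\ge1$. All coefficients in the expansion of $H(g^r[u])$ vanish, by the uniqueness noted in the proof of Lemma 2.

Insert the series $\sum t^{-n/2}C_{nj}e^{ij\theta}$ and its $x$-derivatives into the Taylor series of $H$. Let $E_{nl}\in\mathcal P$ be the coefficient of $t^{-d/2-n}s^le^{id\theta}$. Then $E_{nl}(A,\bar A)=0$ on $\{A\ne0\}$ outside a finite set.

By Lemma 2, all terms of the resulting series have weight at least $d$. So all terms of $E_{nl}$ have degree at least $d+2l$. The part of degree exactly $d+2l$ is the corresponding coefficient of $H_d(w[\alpha],\dots,D_x^rw[\alpha])$. Here we use that a product of $d$ factors with harmonics $\pm1$ has harmonic $d$ only if every factor has harmonic $1$.

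Take $K,a,\bar a$ from Proposition 2 and put $\nu=\gamma a\bar a$. Property 1 gives

$$H_d(w[a],\dots,D_x^rw[a])=0.$$

By property 2, $\tau\nu'$ is transcendental, and in particular $a\ne0$. This contradicts Proposition 3. ∎

The assumption on $\gamma$ cannot be omitted.

**Example 2.** The function $u=\int e^{i\xi x+i\xi^3t-\xi^2/2}\,d\xi$ solves $u_t=-u_{xxx}$. By stationary phase it is radiating, with $\nu=0$. Integration by parts gives $xu+u_x=3tu_{xx}$. Put $q_1=u_x/u$ and $q_2=u_{xx}/u$. Eliminating $x$ and $t$ yields

$$(1+\partial_xq_1)\,\partial_x^2q_2=\partial_x^2q_1\,\partial_xq_2.$$

After clearing denominators, this is a non-trivial polynomial relation for $g^4[u]$.

For polynomial equations, the coordinates can be added to the list of arguments.

**Lemma 3.** *Let $u$ be smooth. If $g^r[u]$ is only trivially annihilated in the polynomials for every $r$, then so is $(t,x,g^r[u])$.*

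*Proof.* Let $P\ne0$ annihilate $(t,x,g^r[u])$. Regard $P$ as a differential polynomial over $\mathbb R(t,x)$ with derivation $\partial_x$. By the Ritt–Raudenbush theorem [22], the radical of the differential ideal generated by $P$ is a finite intersection of prime differential ideals.

Each of these primes is non-zero, so its quotient has finite transcendence degree over $\mathbb R(t,x)$, and hence over $\mathbb R$. It therefore contains a non-zero differential polynomial with real coefficients. Let $\Pi$ be the product of these polynomials. A power of $\Pi$ lies in the differential ideal of $P$. Thus $q(t,x)\Pi^n$ vanishes on $u$ for some $n$ and some polynomial $q\neq0$. By continuity $\Pi$ vanishes on $u$, a contradiction. ∎

## 3 Uniqueness of Equations of KdV Type

In this section $\omega(\xi)=\xi^3$, so the rays are $x=-3\xi^2t$.

### 3.1 The Modified KdV Equation

The defocusing modified KdV equation

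$$v_t=6v^2v_x-v_{xxx}\tag{12}$$

has the form (3) with $\gamma=6\xi$. Its scattering problem is

$$\Psi_x=\begin{pmatrix}-i\zeta&v\\v&i\zeta\end{pmatrix}\Psi.\tag{13}$$

The left reflection coefficient $R_v$ is defined at $t=0$ by the solution that behaves like $(R_ve^{-i\zeta x},e^{i\zeta x})$ at $-\infty$ and like a multiple of $(0,e^{i\zeta x})$ at $+\infty$. We quote two known results.

**Theorem 4** (Beals–Coifman [2]; Deift–Zhou [7, 8]).

1. *The map $v\mapsto R_v$ is a bijection from the Schwartz solutions of (12) onto the Schwartz functions with $R_v(-\zeta)=\overline{R_v(\zeta)}$ and $\sup|R_v|<1$.*
2. *Each such $v$ has an expansion (4) on $I=(0,\infty)$ with the properties in Definition 2(a). With $\zeta=\xi/2$, one has $\nu=-\frac1{2\pi}\log(1-|R_v(\zeta)|^2)$, and the leading term is*

$$\Big(\frac\nu{3t\zeta}\Big)^{1/2}\cos\big(16t\zeta^3-\nu\log(192t\zeta^3)+\phi\big),$$

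$$\phi=\arg\Gamma(i\nu)-\frac\pi4-\arg\mathsf r(\zeta)+\frac1\pi\int_{-\zeta}^{\zeta}\log|y-\zeta|\,d\log(1-|\mathsf r(y)|^2).$$

*Here $\mathsf r$ is the reflection coefficient in the normalization of [7], a Schwartz function with $|\mathsf r|=|R_v|$.*

The leading term is from [7]. The expansion to all orders, with termwise differentiation, is from [8].

**Corollary 1.** *Every non-zero Schwartz solution $v$ of (12) is radiating. On $(T,\infty)\times\mathbb R$ it solves a unique analytic PDE for $g^r[v]$, for every $r\ge3$.*

*Proof.* The amplitude is $A=\frac12(\nu/3\zeta)^{1/2}e^{i\nu\log(192\zeta^3)-i\phi}$. Both $\sqrt\nu/|\mathsf r|$ and $\arg\Gamma(i\nu)=\arg\Gamma(1+i\nu)-\pi/2$ are smooth functions of $|\mathsf r|^2$. The integral in $\phi$ has the form $\int_0^{2\zeta}\psi(\zeta-y)\log y\,dy$ with a Schwartz function $\psi$.

So $A$ is $\mathsf r(\zeta)$ times a smooth non-vanishing factor whose derivatives grow at most polynomially. This gives Definition 2(b). Now apply Theorem 3 and Proposition 1. ∎

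### 3.2 The KdV Equation

#### 3.2.1 Multi-Solitons

**Lemma 4.** *Let $u$ be a multi-soliton. If $r+1\le\rho(u)$, then $g^r[u]$ is only trivially annihilated in $C^\omega$. Otherwise a non-zero polynomial annihilates it.*

*Proof.* The case $u=0$ is trivial. Otherwise, by [12, 10],

$$u=-2\partial_x^2\log\sum_{S\subset\{1,\dots,N\}}a_S\prod_{j\in S}e_j,\qquad e_j=e^{-2\kappa_jx+8\kappa_j^3t},$$

with $a_S>0$, $a_\emptyset=1$ and distinct $\kappa_j$. Theorem 2 applies with a rational $\Psi$ and $\dim L=\rho(u)$.

Let $\rho_r$ be the maximal rank of the extended Jacobian of $g^r[u]$. It is the transcendence degree of $u,\dots,\partial_x^ru$ over $\mathbb R$. If one derivative is algebraic over the preceding ones, differentiating its minimal polynomial shows that all later derivatives are too. Hence $\rho_r=\min(r+1,\sup_n\rho_n)$.

Near $e=0$,

$$\partial_x^nu=-8\sum_j(-2\kappa_j)^n\kappa_j^2a_{\{j\}}e_j+O(|e|^2).$$

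By Vandermonde's formula, the derivatives of orders $0,\dots,N-1$ are local coordinates near $e=0$. The space $L$ contains points where all $e_j$ are small, so $\sup_n\rho_n=\dim L$. Thus $\rho_r=\min(r+1,\rho(u))$, and Theorem 2 gives both claims. ∎

#### 3.2.2 Solutions with Radiation

Equation (2) is not odd, so we compare its solutions with those of (12). We use the following facts about Schwartz solutions of (2), see [17, 6, 1]. The coefficient $R$ is a Schwartz function with $R(-\zeta)=\overline{R(\zeta)}$, and $|R(\zeta)|<1$ for $\zeta\neq0$. With norming constants $c_j>0$, put

$$\Omega(y)=\frac1{2\pi}\int R(\zeta)e^{-i(\zeta y+8\zeta^3t)}\,d\zeta+\sum_jc_je^{\kappa_jy-8\kappa_j^3t}.$$

On $L^2(0,\infty)$, let $\Omega_x(y)=\Omega(2x-y)$, and let $\mathcal H_x$ be the operator with kernel $\Omega(2x-y-y')$. The left Marchenko equation gives

$$u(t,x)=2\partial_x\Big(\big(\Omega_x,(1+\mathcal H_x)^{-1}\Omega_x\big)_{L^2}-\Omega(2x)\Big).\tag{14}$$

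**Lemma 5.** *Let $u$ be a Schwartz solution of (2), and let $\zeta_*>0$. There is a Schwartz solution $v$ of (12) with $R_v=R$ for $|\zeta|\ge\zeta_*$ such that, for every $n$,*

$$\partial_x^n(u-v_x-v^2)=O(t^{-\infty})\quad\text{uniformly for }x\le-48\zeta_*^2t.$$

*Proof.* Choose a smooth even function $0\le\chi\le1$ that vanishes near $0$ and equals $1$ for $|\zeta|\ge\zeta_*$. Then $\sup|\chi R|<1$, and Theorem 4 provides $v$ with $R_v=\chi R$.

The function $\tilde u=v_x+v^2$ solves (2) [18]. The operator $-\partial_x^2+\tilde u=(\partial_x-v)^*(\partial_x-v)$ has no negative eigenvalues. If $\Psi$ solves (13), then $\psi=\Psi_1+\Psi_2$ solves $-\psi''+\tilde u\psi=\zeta^2\psi$. So $\tilde u$ has left reflection coefficient $\chi R$, and

$$(\Omega-\tilde\Omega)(y)=\frac1{2\pi}\int_{|\zeta|\le\zeta_*}(1-\chi)R\,e^{-i(\zeta y+8\zeta^3t)}\,d\zeta+\sum_jc_je^{\kappa_jy-8\kappa_j^3t}.$$

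For $y\le-96\zeta_*^2t$ and $|\zeta|\le\zeta_*$ we have $|y+24\zeta^2t|\ge\frac34|y|$. Repeated integration by parts shows that $\Omega-\tilde\Omega$ and its $y$-derivatives are $O(|y|^{-\infty})$ there, uniformly for $t\ge1$. For $x\le-48\zeta_*^2t$, it follows that $\Omega_x-\tilde\Omega_x$ and $\mathcal H_x-\tilde{\mathcal H}_x$ are $O(t^{-\infty})$ in norm, as are all their $x$-derivatives.

By Plancherel's theorem, $\|\tilde{\mathcal H}_x\|\le\sup|\chi R|<1$. For the same reason, all $x$-derivatives of $\tilde\Omega_x$ and $\tilde{\mathcal H}_x$ are bounded in norm uniformly in $(t,x)$. The claim follows from (14) and the resolvent identity. ∎

*Proof of Theorem 1.* For multi-solitons, use Lemma 4 and Proposition 1.

Let $R\not\equiv0$. Choose $\zeta_*>0$ such that $R$ does not vanish identically on $(2\zeta_*,\infty)$, and take $v$ from Lemma 5. By the proof of Corollary 1, $v$ is radiating on $I=(4\zeta_*,\infty)$.

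Let $H$ be smooth with $H(g^r[u])=0$ on $U$. Define

$$\tilde H(v_0,\dots,v_{r+1})=H(v_1+v_0^2,\;v_2+2v_0v_1,\;\dots),$$

so that $\tilde H(g^{r+1}[v])=H(g^r[v_x+v^2])$. Since $H$ is Lipschitz near $0$, Lemma 5 shows that this function is $O(t^{-\infty})$ along every ray with $\xi\in I$. By Theorem 3, the Taylor series of $\tilde H$ at $0$ vanishes.

If the Taylor series of $H$ had a lowest non-zero part $H_d$, that of $\tilde H$ would have lowest part $H_d(v_1,\dots,v_{r+1})\ne0$. So the Taylor series of $H$ vanishes too. Proposition 1 and Lemma 3 give all remaining assertions. ∎

**Example 3.** Theorem 1 has the following consequences.

- A multi-soliton with at most three solitons never identifies (2). Neither does one with any number of solitons if all $\kappa_j$ are rational.
- A four-soliton with $\kappa=(1,\sqrt2,\sqrt3,\sqrt5)$ identifies (2) for $r=3$, but not for $r\ge4$.
- The datum $-c\operatorname{sech}^2x$ is reflectionless exactly when $c=N(N+1)$ for an integer $N\ge0$, and then $\kappa_j=j$. So its solution identifies (2) at no order for these $c$, and at every order for all other real $c$.
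- Multi-solitons are non-positive [10]. So every Schwartz solution that is positive somewhere identifies (2) at every order.

### 3.3 Non-Integrable Equations

Radiating solutions also exist without integrability. The construction is the usual one for modified wave operators, compare [20].

**Proposition 4.** *Let $f:\mathbb R\to\mathbb R$ be analytic and odd, with $f'(0)=0\ne f'''(0)$. Every non-zero $A\in C_c^\infty(0,\infty)$ is the amplitude of a radiating solution of $u_t=f(u)_x-u_{xxx}$ on some $(T,\infty)\times\mathbb R$. This solution solves a unique analytic PDE for $g^r[u]$, for every $r\ge3$.*

*Proof.* Here $\gamma=f'''(0)\xi/2$. The recursions of Lemma 2 define a real formal solution. Their only denominators are powers of $\xi$, so all coefficients are smooth and supported in $\operatorname{supp}A$. Asymptotic summation gives a real function $u_a$ whose $x$-derivatives of all orders are uniformly $O(t^{-1/2})$. Its residual $E$ is $O(t^{-\infty})$ in every Sobolev space $H^n$, together with all derivatives.

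Solve the equation backward from $u(t_1)=u_a(t_1)$, using local well-posedness in $H^n$ for $n\ge2$ [14]. Put $w=u-u_a$. As long as $\|w\|_{H^2}\le t^{-1/2}$, the energy and Moser estimates, with $f'(y)=O(y^2)$, give

$$\Big|\frac d{dt}\|w\|_{H^n}\Big|\le\frac{C_n}t\|w\|_{H^n}+\|E\|_{H^n}.$$

Hence

$$\|w(t)\|_{H^n}\le\int_t^\infty(t'/t)^{C_n}\|E(t')\|_{H^n}\,dt'=O(t^{-\infty}),$$

uniformly in $t_1$. This preserves the assumed bound down to a large time $T$ independent of $t_1$. As $t_1\to\infty$, a subsequence converges locally smoothly to a solution with the same bounds. Time derivatives of $w$ are controlled by the equation. The solution is therefore radiating, and Theorem 3 applies. ∎

## 4 Conclusion

The bound $k\le m+1$ limits the Jacobian criterion, but it does not limit identifiability. For rational functions of exponentials, the rank along the rational hull of the exponents decides uniqueness. For radiating solutions, a resonant cubic term excludes analytic relations of every order. For Schwartz solutions of KdV, these two mechanisms give a complete classification.

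We do not give a necessary and sufficient condition for arbitrary functions $u$. The radiation criterion is proved in one space dimension and uses exact data at large times, although any open subset suffices when $u$ is real analytic on the observed half-plane. Stability under noise and a radiation criterion in higher dimensions are not treated here.

## A Algebraic Independence of Formal Moments

Let $\mathcal R$ be a commutative ring, let $V\in z\mathcal R[[z]]$ with $V'(0)$ a unit, and let $\beta\in\mathcal R[[z]]$. On $\mathcal R[[z,h]]$ define

$$\nabla=V+h(\partial_z+\beta),\qquad\Theta f=(\partial_z+\beta)\frac{f-f|_{z=0}}V,\qquad\langle f\rangle=\sum_{n\ge0}(-h)^n(\Theta^nf)|_{z=0}.$$

Since $\Theta(V\varphi)=(\partial_z+\beta)\varphi$, the sum for $\langle\nabla\varphi\rangle$ telescopes to zero. Iterating the identity $f=f|_{z=0}+\nabla\big((f-f|_{z=0})/V\big)-h\Theta f$ gives

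$$f=\langle f\rangle+\nabla\varphi\quad\text{for some }\varphi\in\mathcal R[[z,h]].\tag{15}$$

Thus $\langle\cdot\rangle$ is the unique $\mathcal R[[h]]$-linear functional with $\langle1\rangle=1$ that annihilates the image of $\nabla$. We call it the *moment functional* of $\nabla$. By its formula, it commutes with homomorphisms of $\mathcal R$. It is the normalized stationary phase expansion at the saddle point $z=0$.

**Lemma 6.** *Let $K$ be a field of characteristic zero and $c\in K\setminus\{0\}$. For $\nabla=cz(z-1)+h\partial_z$, the series $\langle z\rangle$ is transcendental over $K(h)$.*

*Proof.* After rescaling $h$ we may take $c=1$. The series then has rational coefficients, and

$$-\Theta f=\partial_z\frac{f-f(0)}{z(1-z)}.$$

This operator preserves non-negativity of coefficients. Coefficientwise, $-\Theta z=(1-z)^{-2}\ge z^{2n}$, and $-\Theta z^j\ge(j-1)z^{j-2}$ for $j\ge2$. So the coefficient of $h^{n+1}$ in $\langle z\rangle$ is at least $(2n-1)!!$, and the series diverges.

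An algebraic relation over $K(h)$ would give one over $\mathbb Q(h)$, by applying a suitable $\mathbb Q$-linear map $K\to\mathbb Q$ to its coefficients. But algebraic power series converge. ∎

**Proposition 5.** *Let $K$ be a field of characteristic zero, $P\in zK[z]$, $Q\in zK[[z]]$ and $\beta\in K[[z]]$. Assume that $P'(0)$, $Q'(0)$ and $(P/Q)'(0)$ are non-zero, and that $Q$ is transcendental over $K(z)$. Then the moments $m_j=\langle z^j\rangle\in K(\sigma)[[h]]$, $j\ge1$, of*

$$\nabla=P+\sigma Q+h(\partial_z+\beta)$$

*are algebraically independent over $K$.*

*Proof.* **Step 1: a second saddle point.** Put $Z=P/Q$. The substitution $\sigma=-Z(b)$ embeds $K(\sigma)$ into $K((b))$. Under it,

$$P+\sigma Q=Q(z)\big(Z(z)-Z(b)\big)=z(z-b)E(b,z),$$

where $E$ is a unit of $K[[b,z]]$. Apply Weierstrass division by $z(z-b)$, and iterate in powers of $h$ as for (15). This gives

$$z^j=p_j+q_jz+\nabla\varphi_j,\qquad p_j,q_j\in K[[b,h]],\quad\varphi_j\in K[[b,z,h]].$$

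Applying the moment functional, and separately evaluating at $h=0$ and $z\in\{0,b\}$, we obtain

$$m_j=p_j+q_jm_1,\qquad q_j(b,0)=b^{j-1}.\tag{16}$$

**Step 2: $m_1$ is transcendental over $K[[b,h]]$.** Substitute $z=b\zeta$ and $h=b^3\eta$. Then

$$b^{-2}\nabla=\zeta(\zeta-1)E(b,b\zeta)+\eta\big(\partial_\zeta+b\beta(b\zeta)\big).$$

This operator has a moment functional over $K[[b]]$. Hence $m_1=b\,Y(b,\eta)$ with $Y\in K[[b,\eta]]$. By Lemma 6, $Y(0,\eta)$ is transcendental over $K(\eta)$.

Suppose that $\sum_l\pi_l(b,h)m_1^l=0$ is a non-trivial polynomial relation with $\pi_l\in K[[b,h]]$. Each $b^l\pi_l(b,b^3\eta)$ lies in $K[\eta][[b]]$. The lowest power of $b$ occurring in these series gives a non-trivial relation for $Y(0,\eta)$ over $K[\eta]$. This is impossible.

**Step 3: lowering the degree.** Suppose that $H(m_1,\dots,m_r)=0$ for a non-zero polynomial $H$ over $K$, chosen of minimal degree. By (16) and Step 2, $H(p_1+q_1X,\dots,p_r+q_rX)$ is the zero polynomial in $X$. Differentiating at $X=m_1$ gives

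$$\sum_{j=1}^rq_j\,(\partial_jH)(m_1,\dots,m_r)=0.$$

By minimality, the vector of the $(\partial_jH)(m_1,\dots,m_r)$ is not zero. Let $(c_1,\dots,c_r)\in K(\sigma)^r$ be its first non-zero coefficient in $h$. By (16),

$$\sum_{j=1}^rc_j(-Z(b))\,b^{j-1}=0.$$

So $b$ is algebraic over $K(Z(b))$. Since $b$ is transcendental over $K$, it follows that $Z(b)$ is algebraic over $K(b)$. Then $Q=P/Z$ is algebraic over $K(z)$, contrary to the assumption. ∎
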